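# The Value of Knowing That the Stable Matching Is Unique

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pure exploration in matching markets when the decision maker is promised that the stable matching is unique, and has to be correct only when the promise holds. The known optimal sample complexity $T^\star\log(1/\delta)$ concerns algorithms that are correct on every market. We show that the promise can lower it by an unbounded factor, already with three players. We then determine which of the standard uniqueness conditions allow this saving to be realized in polynomial time. For serial dictatorship and acyclic preferences, the closest alternative market is a minimum cut of a submodular function. This gives an efficient, asymptotically optimal algorithm for both one-sided and two-sided learning. For $\alpha$-reducibility, the sequential preference condition, the $\alpha$-condition and uniqueness itself, no efficient algorithm comes within a polynomial of the optimal sample complexity unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For uniqueness the obstruction has an exact constant. Every efficient algorithm needs essentially the full $T^\star\log(1/\delta)$ samples on some markets where the promise saves an arbitrarily large polynomial factor.

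## 1 Introduction

A platform that matches workers to firms often has to learn their preferences from noisy trials. Much of the theory of this problem assumes that the market has a single stable matching, either directly or through a condition on the preferences. The assumption is usually made to simplify the analysis, but it also carries information. Suppose that a worker is nearly indifferent between two firms, and that one of the two possible orders would create several stable matchings. Then the platform can deduce the order without measuring it.

Pagare, Bandyopadhyay and Juneja [1] derived a characteristic time $T^\star$ for identifying a unique stable matching. Their Anchored Top-Two algorithm attains it in one-sided learning. Their decision maker knows that the stable matching is unique. Their lower bound, however, is for algorithms that are correct on every preference profile, and its alternative markets may have several stable matchings. This leads us to ask: *how many samples does the knowledge of uniqueness save, and can an efficient algorithm collect the saving?*

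*Pure exploration with structure*: The lower bound of [2] extends to any known set of instances, and it is asymptotically attainable [3]. Algorithms that attain it need to compute a closest alternative instance [4]. Whether this can be done efficiently depends on the structure, and this is what we settle for uniqueness conditions. The idea that limited computation can force extra samples goes back at least to [5].

*Learning in matching markets*: Regret bounds have been obtained under serial dictatorship [6], the $\alpha$-condition [7] and $\alpha$-reducibility [8]. Identification in general markets is studied in [9, 10]. With noiseless queries, the cheapest certificate that a stable matching is optimal for the uncertain side is NP-hard to compute [11]. To our knowledge, the instance-optimal sample complexity under a uniqueness promise has not been studied.

*Uniqueness conditions*: The conditions we consider come from [12–16], and [17] characterizes uniqueness. The closest hardness results we know concern making a prescribed matching uniquely stable by few manipulations [18]. Our reductions prescribe neither the new matching nor a budget.

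Our **contributions** are the following.

- **Statistical value:** A promise $\Pi$ has its own characteristic time $T_\Pi\le T^\star$, and the ratio can be unbounded. We attain $T_\Pi$ with a finite-time bound that does not involve the smallest gap.
- **Efficient algorithm:** For serial dictatorship and acyclic preferences, we express $T_\Pi$ through submodular cuts and attain it in polynomial time.
- **Computational lower bounds:** For the weaker conditions, efficient algorithms lose the saving in the worst case. For uniqueness, the constant $T^\star$ of [1] returns as a lower bound for efficient algorithms.

*Roadmap*: Section 2 defines the model and the promises. Section 3 gives the lower bound and an algorithm for an arbitrary promise. Section 4 treats the tractable promises and Section 5 the intractable ones. Section 6 concludes. Proofs are in the appendix.

*Limitations*: Rewards are Gaussian with known variance. The hardness results are worst-case statements, and the bound for learners assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Our algorithm uses submodular minimization and the ellipsoid method, so it is heavier than a Top-Two rule. We report no experiments.

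## 2 Preliminaries

There are players $p_1,\dots,p_M$ and arms $a_1,\dots,a_K$, with $M\le K$. A *profile* gives every agent a strict and complete preference list. A matching $m$ assigns distinct arms to the players. It is *stable* if no player and arm prefer each other to their assignments, where an unmatched arm prefers any player.

In each round the decision maker samples one pair $(p_i,a_k)$. In *one-sided learning* the arms' lists are known, and it observes a reward with law $\mathcal N(\mu^{(i)}_k,1)$. In *two-sided learning* it also observes an independent reward with law $\mathcal N(\eta^{(i)}_k,1)$. Players rank arms by $\mu$, and arms rank players by $\eta$. An *instance* $\theta$ is the vector of unknown means, with no ties in any list. All our results hold in both models.

A *promise* $\Pi$ is a set of profiles, each of which has a unique stable matching. We write $\theta\in\Pi$ if the profile of $\theta$ is in $\Pi$. A player and an arm form a *top pair* of a submarket if each is the other's favourite in it. We consider these promises.

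- $\mathsf{SD}$, serial dictatorship: all arms have the same list.
- $\mathsf{AC}$, acyclic preferences, also called globally ranked pairs [12]: one linear order on the player–arm pairs induces every list.
- $\mathsf{AR}$, $\alpha$-reducibility [13, 14]: every submarket with both sides nonempty has a top pair.
- $\mathsf{SPC}$, the sequential preference condition [15]: all players can be removed by repeatedly deleting a top pair of the remaining market.
- $\mathsf U$: the stable matching is unique.

They are nested:
$$\mathsf{SD}\subseteq\mathsf{AC}\subseteq\mathsf{AR}\subseteq\mathsf{SPC}\subseteq\mathsf U .$$
The $\alpha$-condition [16] lies between $\mathsf{SPC}$ and $\mathsf U$, which is all we use about it. The decision maker knows $\Pi$, but is not told any order that witnesses membership.

**Definition 1.** An algorithm is *$\delta$-correct on $\Pi$* if, for every $\theta\in\Pi$, it stops and announces the stable matching with probability at least $1-\delta$. It is *efficient* if its running time up to round $t$ is polynomial in $K$, $t$, $\log(1/\delta)$ and the length of the integer parts of the rewards. Rewards are read digit by digit.

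Throughout, $\delta\le1/4$, the stopping time is $\tau$, and
$$\kappa_\delta=\mathrm{kl}(1-\delta,\delta)=(1-2\delta)\log\tfrac{1-\delta}{\delta},$$
so that $\kappa_\delta\sim\log(1/\delta)$ as $\delta\to0$. For weights $w\ge0$ on the pairs, put
$$d_w(\theta,\theta')^2=\frac12\sum_{i,k}w^{(i)}_k\Big[\big(\mu^{(i)}_k-\mu'^{(i)}_k\big)^2+\big(\eta^{(i)}_k-\eta'^{(i)}_k\big)^2\Big],$$
dropping the $\eta$ term in one-sided learning. This is a pseudometric. If $w$ lies in the probability simplex $\Delta$, then $d_w(\theta,\theta')\le\|\theta-\theta'\|_\infty$. The distance to the empty set is $+\infty$.

## 3 Learning under a Promise

Let $\mathrm{Alt}_\Pi(m)$ be the set of instances in $\Pi$ for which $m$ is unstable. In one-sided learning these instances keep the known lists. For $\theta\in\Pi$ with stable matching $m$, define
$$T_\Pi(\theta)^{-1}=\max_{w\in\Delta}\ d_w\big(\theta,\mathrm{Alt}_\Pi(m)\big)^2 .$$
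Allowing every instance in which $m$ is unstable gives the time $T^\star(\theta)$ of [1]. Hence $T_\Pi\le T^\star$. The usual change of measure [2] gives the following bound.

**Proposition 2.** Every algorithm that is $\delta$-correct on $\Pi$ satisfies $\mathbb E_\theta[\tau]\ge\kappa_\delta\,T_\Pi(\theta)$ for all $\theta\in\Pi$.

Let $\rho_\Pi$ be the sup-norm distance from $\theta$ to $\mathrm{Alt}_\Pi(m)$. The inequality $d_w\le\|\cdot\|_\infty$ and the choice of uniform weights give
$$\rho_\Pi^{-2}\ \le\ T_\Pi(\theta)\ \le\ 2MK\,\rho_\Pi^{-2}.\tag{1}$$

**Example 3.** Consider the profile
$$\begin{array}{ll}
p_1: a_1\succ a_2\succ a_3 \qquad& a_1: p_1\succ p_3\succ p_2\\
p_2: a_2\succ a_1\succ a_3 & a_2: p_1\succ p_2\succ p_3\\
p_3: a_3\succ a_1\succ a_2 & a_3: p_1\succ p_2\succ p_3 .
\end{array}$$
Its only stable matching pairs $p_i$ with $a_i$. Let $\mu^{(1)}_1-\mu^{(1)}_2=\varepsilon$, and let all other gaps be at least $3$. Reversing the close comparison makes $(p_1,a_2)$ a blocking pair. This requires moving two means by $\varepsilon/2$ each, so $T^\star\ge8/\varepsilon^2$.

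After the reversal, $p_1$ takes $a_2$, and both ways of matching $p_2,p_3$ to $a_1,a_3$ are stable. The reversal therefore violates the promise. So $\rho_{\mathsf U}\ge1$, and $T_{\mathsf U}\le18$ for every $\varepsilon$.

In this example an optimal algorithm may stop while its empirical market still has the wrong stable matchings. It must therefore use the promise to choose its candidate as well as to test it.

**Complete-and-Test Algorithm.** The algorithm, `CT`, follows the explore-then-verify scheme of [19, 20]. It uses sets $R_m$, one for each matching, that satisfy
$$\mathrm{Alt}_\Pi(m)\subseteq R_m,\qquad d_w(\theta,R_m)=d_w\big(\theta,\mathrm{Alt}_\Pi(m)\big)\quad\text{for all }w\text{ and all }\theta\in\Pi.\tag{2}$$
One may always take $R_m=\mathrm{Alt}_\Pi(m)$. Put
$$L=\log(1/\delta),\qquad\gamma=\min\{1/8,\ (MK/L)^{1/3}\},\qquad\beta(x)=1+\sqrt{MK}+\sqrt{\log(1/x)} .$$

1. For phases $\ell=0,1,2,\dots$, with $\rho=2^{-\ell}$:
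   - Draw $\lceil 8\cdot4^\ell\log(4MK\,8^{\ell+1}/\gamma)\rceil$ fresh samples of every pair. Let $\hat\theta$ be their means.
   - *Completion.* Find a profile in $\Pi$ that agrees with the known lists and with every comparison whose empirical gap exceeds $2\rho$. Let $\hat m$ be its stable matching. If there is no such profile, go to the next phase.
   - *Allocation.* Find $w\in\Delta$ for which $G=d_w(\hat\theta,R_{\hat m})$ is within $\rho$ of its maximum. If $G\ge\rho/\gamma$, go to step 2.
2. Put $t=(\beta(\delta/2)+\beta(\gamma))^2/(G-\rho)^2$. Draw $N^{(i)}_k=\lfloor t\,w^{(i)}_k\rfloor+1$ fresh samples of each pair. Let $\tilde\theta$ be their means.

**Stopping Rule.** If $d_N(\tilde\theta,R_{\hat m})>\beta(\delta/2)$, announce $\hat m$. Otherwise discard all samples and restart.

**Theoretical Guarantees.** The leading term below is already known to be attainable [3]. What we need in addition is a remainder that depends on the instance only through $T_\Pi$.

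**Theorem 4.** For every promise $\Pi$, `CT` is $\delta$-correct on $\Pi$. For $\theta\in\Pi$ and $T=T_\Pi(\theta)$,
$$\mathbb E_\theta[\tau]\le TL+C\,(1+T)\big(MK+(MK)^{1/3}L^{2/3}\big)\log\big(MK(2+T)L\big),$$
where $C$ is an absolute constant. In particular, $\mathbb E_\theta[\tau]/\log(1/\delta)\to T_\Pi(\theta)$ as $\delta\to0$.

For a general promise, completion and allocation are done by exhaustive search over profiles. We now ask when this search can be avoided.

## 4 Acyclic Markets

Let $\Pi\in\{\mathsf{SD},\mathsf{AC}\}$. We label each entry of each preference list by an *item*.

- For $\mathsf{AC}$, the entry $a_k$ in the list of $p_i$ and the entry $p_i$ in the list of $a_k$ both have label $(i,k)$.
- For $\mathsf{SD}$, the first of these entries has label $(i,k)$ and the second has label $i$.

In both cases, a profile is in $\Pi$ exactly when one linear order on the items induces all its lists.

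A set $S$ of items is a *cut for $m$ at* $(p_i,a_k)\notin m$ if the following hold.

- In the list of $p_i$, it contains the label of $a_k$ and not that of $p_i$'s partner.
- If $a_k$ is matched, then in the list of $a_k$ it contains the label of $p_i$ and not that of $a_k$'s partner.
- In one-sided learning, it meets every arm's list in an initial segment.

For an entry $c$ with unknown mean $\theta_c$, let $w_c$ be the weight of its pair, and write $c\in S$ if its label is in $S$. Define
$$F_{w,\theta}(S)=\frac12\sum_{v}\ \min_{x\in\mathbb R}\Big[\sum_{c\text{ of }v,\ c\in S}w_c\,(x-\theta_c)_+^2+\sum_{c\text{ of }v,\ c\notin S}w_c\,(\theta_c-x)_+^2\Big],$$
where $v$ ranges over the agents with unknown means. This is the cost of lifting $S$ to the top of every list.

**Theorem 5 (Cut formula).** Let $\Pi\in\{\mathsf{SD},\mathsf{AC}\}$. For $\theta\in\Pi$ with stable matching $m$,
$$T_\Pi(\theta)^{-1}=\max_{w\in\Delta}\ \min_{S\text{ a cut for }m}F_{w,\theta}(S).$$
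The function $F_{w,\theta}$ is submodular for every $w\ge0$ and every vector $\theta$. Moreover, `CT` has an efficient implementation, so the bound of Theorem 4 is attained in polynomial time.

**Remarks.** (1) Without a promise, a closest alternative changes at most two comparisons, which is why Top-Two rules apply. Under $\mathsf{AC}$ it must also break every chain of comparisons that leads from either of the two matched pairs down to the blocking pair.

(2) The saving is again unbounded. Rank the pairs $(i,k)$ of a $3\times3$ market as
$$33\succ11\succ31\succ32\succ12\succ22\succ21\succ13\succ23,$$
with gaps as in Example 3. Then $T^\star\ge8/\varepsilon^2$. The chain $11\succ31\succ32\succ12$ uses only large gaps and implies the close comparison, so $T_{\mathsf{AC}}\le18$.

## 5 Weaker Promises

Tractability ends at the next condition in the chain.

**Theorem 6 (Hardness).** Let $\Pi=\mathsf{AR}$, or let $\Pi$ be any promise with $\mathsf{SPC}\subseteq\Pi\subseteq\mathsf U$. Put $r=1$ if $\Pi\in\{\mathsf{AR},\mathsf U\}$, and $r=K$ otherwise. The following hold for $K\times K$ markets.

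1. Given a rational $\theta\in\Pi$, it is NP-hard to distinguish
$$T_\Pi(\theta)\ge(1-2^{-K})\,T^\star(\theta)/r\qquad\text{from}\qquad T_\Pi(\theta)\le2^{-K}\,T^\star(\theta).$$
2. Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $\xi\in(0,1)$, an integer $s\ge2$, and a confidence level $\delta=\delta(K)\in[2^{-K^s},1/4]$ computable in time polynomial in $K$. For every efficient algorithm that is $\delta$-correct on $\Pi$, there are instances $\theta\in\Pi$ with arbitrarily large $K$ such that
$$T_\Pi(\theta)\le2K^2,\qquad T^\star(\theta)\ge K^s,\qquad\mathbb E_\theta[\tau]\ge(1-\xi)\,\kappa_\delta\,T^\star(\theta)/r .$$

On the instances in part 2, `CT` with exhaustive search uses $O(K^4\log K)$ samples for fixed $\delta$, whatever $s$ is. No efficient algorithm has a sample bound polynomial in $K$ and $T_\Pi$. For $\Pi=\mathsf U$, the efficient algorithm pays the same constant $T^\star$ as one that must be correct on all markets.

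Some lower limit on $\delta$ is necessary. For a fixed market and $\delta\to0$, exhaustive search eventually costs less than the samples.

The source of the hardness is that uniqueness can impose an arbitrary Boolean constraint on the close comparisons. Below, a *tie* is a pair of arms ranked equally by one player. Each player has at most one tie, and a *tie-breaking* orders every tie.

**Proposition 7 (Universality).** Let $\psi$ be a CNF formula in $n$ variables whose clauses each have at least two distinct literals. One can build in polynomial time a balanced market with $n$ ties such that, for every tie-breaking $x\in\{0,1\}^n$:

- if $x$ satisfies $\psi$, the resulting profile is in $\mathsf{SPC}$;
- otherwise, it has at least two stable matchings.

Different satisfying assignments give different stable matchings.

In particular, it is NP-complete to decide whether ties can be broken so that the stable matching is unique. To obtain $r=1$ we need markets in which only one tie contributes to $T^\star$. For $\mathsf U$, we arrange that this tie starts a single rejection chain, which the other ties steer through all the variables.

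## 6 Conclusion

A uniqueness promise can lower the sample complexity of stable matching identification without bound. The full saving is available in polynomial time for serial dictatorship and acyclic preferences. It is computationally out of reach for $\alpha$-reducibility and for every promise from the sequential preference condition to uniqueness. Two questions remain open here. One is whether a rule as simple as Top-Two attains $T_{\mathsf{AC}}$. The other is how large $T^\star/T_{\mathsf U}$ is in a random market with a unique stable matching.

# Appendix

## A Outline

- Appendix B proves Proposition 2 and Theorem 4.
- Appendix C proves Theorem 5.
- Appendix D builds the hard markets and proves Proposition 7.
- Appendix E proves Theorem 6.

## B Lower Bound and Analysis of `CT`

We use [21, Lemma 1]. Let $\sigma$ be an almost surely finite stopping time, $E$ an event determined by time $\sigma$, and $\bar N$ the vector of expected sample counts at time $\sigma$ under $\theta$. Then, for any instance $\lambda$,
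$$d_{\bar N}(\theta,\lambda)^2\ \ge\ \mathrm{kl}\big(\mathbb P_\theta(E),\mathbb P_\lambda(E)\big).\tag{3}$$

**Proof of Proposition 2.** We may assume $\mathbb E_\theta[\tau]<\infty$. For $\lambda\in\mathrm{Alt}_\Pi(m)$, apply (3) at time $\tau\wedge H$ to the event that $m$ has been announced, and let $H\to\infty$. The limiting probabilities are at least $1-\delta$ under $\theta$ and at most $\delta$ under $\lambda$. Hence $\mathbb E_\theta[\tau]\,d_w(\theta,\lambda)^2\ge\kappa_\delta$, where $w$ is the vector of expected counts divided by $\mathbb E_\theta[\tau]$. Now take the infimum over $\lambda$. ∎

**Proof of Theorem 4.** Put $\Gamma=T^{-1/2}\in(0,\infty]$ and $B=\beta(\delta/2)+\beta(\gamma)$. By (2), $\Gamma=\max_{w\in\Delta}d_w(\theta,R_m)$. Call one pass through steps 1 and 2 an *attempt*. Attempts are independent and identically distributed.

*Concentration.* Call phase $\ell$ *good* if $\|\hat\theta-\theta\|_\infty\le\rho$. The Gaussian tail bound at $\rho/2$ shows that it is bad with probability at most $\gamma8^{-\ell-1}$. This leaves room for a rounding error of $\rho/2$.

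In step 2, given the past, $2d_N(\tilde\theta,\theta)^2$ is chi-square with at most $2MK$ degrees of freedom. Gaussian concentration of the norm gives
$$\mathbb P\big(d_N(\tilde\theta,\theta)\ge\beta(x)\big)\le x.\tag{4}$$
The term $1$ in $\beta$ leaves room for rounding $\tilde\theta$.

*Step 1 ends at any good phase with $\rho\le\gamma\Gamma/2$.* The true profile is a valid completion, so some profile $\zeta\in\Pi$ is found. If $\zeta$ ranks $c'$ below $c$ in a list, then $\hat\theta_{c'}\le\hat\theta_c+2\rho$, and so $\theta_{c'}\le\theta_c+4\rho$.

Let $\lambda_c$ be the maximum of $\theta_{c'}$ over $c'=c$ and the entries $c'$ that $\zeta$ ranks below $c$. Then $\|\lambda-\theta\|_\infty\le4\rho<\Gamma$. Also $\lambda$ is weakly decreasing along the lists of $\zeta$, so it is a limit of instances with profile $\zeta$. Since $\Gamma\le\rho_\Pi$ by (1), these instances are not in $\mathrm{Alt}_\Pi(m)$. Thus $m$ is stable for $\zeta$, and $\hat m=m$. Finally, $G\ge\Gamma-2\rho\ge\Gamma/2\ge\rho/\gamma$.

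Let $\ell^*$ be the first phase with $\rho\le\gamma\Gamma/2$. Then $4^{\ell^*}\le\max\{1,16T/\gamma^2\}$. A phase $\ell>\ell^*$ is reached only if phase $\ell-1$ was bad, which has probability at most $\gamma8^{-\ell}$. The expected cost of step 1 is therefore
$$O\Big(MK(1+T)\gamma^{-2}\log\big(MK(2+T)/\gamma\big)\Big).\tag{5}$$

*Step 2 after a good phase.* We have $d_w(\theta,R_{\hat m})\ge G-\rho>0$. So $\theta\notin R_{\hat m}$, and $\hat m=m$ by (2). From $G\ge\Gamma-2\rho$ and $\rho\le\gamma G$ we get $G-\rho\ge(1-3\gamma)\Gamma$. Hence $t\le TB^2/(1-3\gamma)^2$. Also $d_N(\theta,R_m)\ge\sqrt t\,(G-\rho)=B$, so by (4) the attempt announces $m$ with probability at least $1-\gamma$. (If $R_m$ is empty, then $t=0$ and the attempt always announces $m$.)

*Step 2 after a bad phase $\ell$.* Here $G-\rho\ge\rho$, so $t\le4^\ell B^2$. These cases add at most $\sum_\ell\gamma8^{-\ell-1}4^\ell B^2\le\gamma B^2$ to $\mathbb E[t]$.

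*Correctness.* If $\hat m\ne m$, then $\theta\in R_{\hat m}$. By (4), an attempt announces a wrong matching with probability at most $\delta/2$. It announces $m$ with probability at least $1-2\gamma\ge3/4$. So `CT` stops almost surely and errs with probability at most $\delta$.

*Cost.* Step 2 uses at most $t+MK$ samples, and
$$B^2\le(1+\gamma)L+O\big(\gamma^{-1}(MK+\log(1/\gamma))\big).$$
By Wald's identity, $\mathbb E_\theta[\tau]$ is at most $(1-2\gamma)^{-1}$ times the expected cost of an attempt. It is therefore at most $TL+O((1+T)\gamma L)$ plus a term of order (5). Substituting the value of $\gamma$ gives the stated bound. The limit follows with Proposition 2. ∎

## C The Cut Formula

For a set $S$ of items, let $R_S$ be the set of vectors in which, for each agent with unknown means, every entry in $S$ is at least every entry outside $S$. Let $R_m$ be the union of $R_S$ over the cuts for $m$.

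*Distance to $R_S$.* A vector lies in $R_S$ exactly when each such agent has a threshold $x$ that separates the two groups of entries. For given thresholds, a closest vector to $\theta$ is
$$\lambda_c=\max(\theta_c,x)\ \text{ for }c\in S,\qquad\lambda_c=\min(\theta_c,x)\ \text{ for }c\notin S.\tag{6}$$
Hence $d_w(\theta,R_S)^2=F_{w,\theta}(S)$ for every vector $\theta$, whether or not it satisfies the promise.

*The sets $R_m$ satisfy (2).* Take an instance in $\mathrm{Alt}_\Pi(m)$, with blocking pair $(p_i,a_k)$. For $\mathsf{AC}$, let $S$ consist of the items ranked at or above $(i,k)$ in an order that induces its lists. For $\mathsf{SD}$, let $S$ consist of the labels at or above $a_k$ in the list of $p_i$, together with those at or above $p_i$ in the arms' common list. In both cases $S$ is a cut and meets every list in an initial segment. So the instance lies in $R_S$.

Conversely, let $\theta\in\Pi$, let $S$ be a cut at $(p_i,a_k)$, and let $\lambda$ be given by (6) with optimal thresholds. Take an order on the items that induces the lists of $\theta$. Move $S$ to the top, keeping the order within $S$ and within its complement.

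The new order induces a profile in $\Pi$ in which $(p_i,a_k)$ blocks $m$. Known lists are unchanged, because $S$ is an initial segment of each. Both maps in (6) are monotone, so $\lambda$ is weakly decreasing along the new lists. Thus $\lambda$ lies in the closure of $\mathrm{Alt}_\Pi(m)$. This proves (2), and with it the formula for $T_\Pi$.

*Submodularity.* The argument is a case of partial minimization on a lattice [22]. Fix an agent, and let $\phi(S,x)$ be its bracket in the definition of $F$. For $x\le x'$ we claim that
$$\phi(S\cup S',x)+\phi(S\cap S',x')\le\phi(S,x)+\phi(S',x').$$
An entry outside $S'\setminus S$ contributes equally to both sides. For $c\in S'\setminus S$, use
$$(x-\theta_c)_+\le(x'-\theta_c)_+\qquad\text{and}\qquad(\theta_c-x')_+\le(\theta_c-x)_+ .$$
This proves the claim. Now choose $x$ and $x'$ optimal for $S$ and $S'$, exchanging the two sets if necessary so that $x\le x'$. It follows that $\min_x\phi(\cdot,x)$ is submodular, and so is the sum $F_{w,\theta}$.

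*Running time.* Completion is a topological sort of the items, followed by deferred acceptance.

For a fixed pair $(p_i,a_k)$, the cuts are specified by required items, forbidden items and implications between items. They therefore form an explicitly given family closed under union and intersection. A submodular function with a rational value oracle can be minimized over such a family in polynomial time [23, Chapter 10]. Each value of $F$ is a sum of minima of convex piecewise quadratic functions of one variable, so it can be computed exactly.

Trying all pairs, we obtain $d_w(\hat\theta,R_{\hat m})^2$ and a closest point $\lambda$ in polynomial time, or find that there is no cut. The same procedure evaluates the stopping rule.

Finally, $w\mapsto d_w(\hat\theta,R_{\hat m})^2$ is an infimum of linear functions, hence concave. The coefficients of the linear function $w'\mapsto d_{w'}(\hat\theta,\lambda)^2$ form a supergradient at $w$. They are bounded by the squared range of $\hat\theta$, since the thresholds can be chosen within that range. The ellipsoid method maximizes this function over $\Delta$ to accuracy $\rho^2$ in polynomial time. This gives accuracy $\rho$ for $G$. ∎

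## D The Hard Markets

**Lemma 8.** Let $\Pi$ and $r$ be as in Theorem 6. Let $\varphi$ be a 3-CNF formula with three distinct variables in each clause. One can build in polynomial time a $K\times K$ market with ties, a *base* tie-breaking and a matching $m_0$ with these properties.

- **(G1)** The base tie-breaking is in $\Pi$, and its stable matching is $m_0$.
- **(G2)** Some tie-breaking makes $m_0$ unstable. There is such a tie-breaking in $\Pi$ if and only if $\varphi$ is satisfiable.
- **(G3)** At most $r$ ties contain the tied player's partner in $m_0$.

We prove the three cases in turn. In each, $K$ is at least the number of clauses.

### D.1 Proposition 7, and promises between $\mathsf{SPC}$ and $\mathsf U$

Add the clauses $x_j\vee\neg x_j$ to $\psi$, so that every literal occurs. An *occurrence* $o$ is a literal in a clause, with repetitions inside a clause removed. Order the occurrences of each clause cyclically, and write $o^+$ and $o^-$ for the next and previous ones. For $h\in\{0,1\}$, the *track* $(j,h)$ lists, in clause order, the occurrences of the literal that is false when $x_j=h$.

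Create a player $v_j$ and an arm $e_j$ for each variable. Create players $p_o,q_o$ and arms $a_o,b_o$ for each occurrence. For $o$ on a track of variable $j$, define:

- $\mathrm{in}(o)=q_{o'}$ if $o'$ immediately precedes $o$ on the track, and $\mathrm{in}(o)=v_j$ if $o$ is first;
- $\mathrm{out}(o)=a_{o''}$ if $o''$ immediately follows $o$ on the track, and $\mathrm{out}(o)=e_j$ if $o$ is last.

The lists begin as follows, and all unlisted agents come afterwards in any order:
$$\begin{array}{ll}
p_o:\ a_o\succ b_o\succ b_{o^+}\qquad\qquad& a_o:\ \mathrm{in}(o)\succ p_o\\
q_o:\ b_o\succ\mathrm{out}(o)& b_o:\ p_{o^-}\succ p_o\succ q_o .
\end{array}$$
Player $v_j$ lists the first $a$-arms of its two tracks as a tie. Arm $e_j$ lists the last $q$-players of these two tracks, in either order. A player lists an arm exactly when that arm lists the player.

In the tie-breaking $x$, player $v_j$ prefers track $(j,x_j)$. Call an occurrence *true* or *false* according to the value of its literal under $x$. In player-proposing deferred acceptance, $v_j$ starts a rejection chain that runs along track $(j,x_j)$ and ends at $e_j$. The resulting stable matching $m(x)$ contains

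- $(p_o,a_o)$ and $(q_o,b_o)$ for each true $o$;
- $(\mathrm{in}(o),a_o)$, $(p_o,b_o)$ and $(q_o,\mathrm{out}(o))$ for each false $o$.

The partners of the players $v_j$ determine $x$, so these matchings are distinct.

*Suppose that $x$ falsifies a clause.* For each $o$ in that clause, move $p_o$ from $b_o$ to $b_{o^+}$. No arm becomes worse off, so only a moved player could belong to a blocking pair. Such a player prefers only $a_o$ and $b_o$, and both now hold their first choices. We have found a second stable matching.

*Suppose that $x$ satisfies $\psi$.* We delete the pairs of $m(x)$ as top pairs. First delete each $v_j$ with its partner. Then process the clauses in order. When a clause is reached, each of its occurrences $o$ has $\mathrm{in}(o)$ deleted, and has $a_o$ deleted exactly when $o$ is false. Delete, in this order:

1. $(p_o,a_o)$ for each true $o$;
2. $(p_o,b_o)$ for each false $o$, going around the clause from a true occurrence, so that $p_{o^-}$ is already gone;
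3. $(q_o,b_o)$ for each true $o$;
4. $(q_o,\mathrm{out}(o))$ for each false $o$ that is not last on its track.

Each of these is a top pair when it is deleted. At the end only the arms $e_j$ and their partners remain, and these form top pairs too. The profile is in $\mathsf{SPC}$, which proves Proposition 7. ∎

For Lemma 8 with $\mathsf{SPC}\subseteq\Pi\subseteq\mathsf U$ and $r=K$, apply the construction to
$$\psi=\bigwedge_{C\in\varphi}(\neg x_0\vee C)\ \wedge\ \bigwedge_{j\ge1}(x_0\vee\neg x_j).$$
Its solutions are $0$ and the vectors $(1,x)$ for which $x$ satisfies $\varphi$. A tie-breaking is in $\Pi$ exactly when it is a solution. Take $0$ as the base and $m_0=m(0)$. Reversing the tie of any $v_j$ makes $v_j$ block $m_0$ with its new favourite. Properties (G1)–(G3) follow.

### D.2 Uniqueness, with $r=1$

We use the rotation criterion [24, Section 2.5]. Let $m$ be the player-optimal stable matching of a balanced market. For a player $p$, take $p$'s favourite among the arms that prefer $p$ to their partners. Let $\mathrm{next}(p)$ be that arm's partner, undefined if there is no such arm. Then $m$ is the only stable matching if and only if $\mathrm{next}$ has no cycle.

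Start from the market of Proposition 7 for $\varphi$, with variables $x_1,\dots,x_n$. Add players $v_0,v_{n+1}$ and arms $e_0,e_*$. Player $v_0$ lists $e_*$ and $e_0$ as a tie. The other new lists begin
$$v_{n+1}:\ e_n\succ e_*,\qquad e_0:\ v_0\succ v_1,\qquad e_*:\ v_0\succ v_{n+1}.$$
For $1\le j\le n$, put $e_{j-1}$ at the top of the list of $v_j$, and append $v_{j+1}$ to the listed players of $e_j$. Listing remains mutual. In the matchings below everyone has a listed partner, so only listed pairs affect $\mathrm{next}$.

*Suppose that $v_0$ prefers $e_*$.* All players then have different first choices. Let $m_0$ assign these choices. For any $x$, the map $\mathrm{next}$ sends $v_0$ to $v_1$. It sends each $v_j$ with $1\le j\le n$ to the start of one of its tracks, and it moves along both tracks of variable $j$ to $v_{j+1}$. It is undefined at $v_{n+1}$. So there is no cycle, and $m_0$ is the unique stable matching.

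*Suppose that $v_0$ prefers $e_0$.* Then $(v_0,e_0)$ blocks $m_0$. In deferred acceptance, $v_0$ displaces $v_1$, whose rejection chain reaches $e_1$ and displaces $v_2$, and so on. The player-optimal matching is $m(x)$ together with $(v_0,e_0)$ and $(v_{n+1},e_*)$. The map $\mathrm{next}$ is now as follows.

- It is undefined at $v_{n+1}$, and at $q_o$ for every false $o$.
- It sends $v_0$ to $v_{n+1}$.
- For $1\le j\le n$, it sends $v_j$ to the start of its true track. It then moves along that track, until it either is undefined or reaches the last $q$-player of the false track.
- For false $o$, it sends $p_o$ to $p_{o^+}$ if $o^+$ is false, and to $q_{o^+}$ if $o^+$ is true.

So there is a cycle exactly when all occurrences of some clause are false. The stable matching is therefore unique exactly when $x$ satisfies $\varphi$.

Take as the base any tie-breaking in which $v_0$ prefers $e_*$. This gives (G1) and (G2). Only the tie of $v_0$ contains a partner in $m_0$, which gives (G3) with $r=1$.

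### D.3 $\alpha$-reducibility, with $r=1$

We build a new market from the clauses $\neg x_0\vee C$, for $C\in\varphi$. Order the occurrences of each clause cyclically as before.

For $0\le j\le n$, create a player $v_j$ with a tie between two arms $u_j^0,u_j^1$. Setting $x_j=h$ means that $v_j$ prefers $u_j^h$. If the literal of $o$ is false when $x_j=h$, put $\mathrm{head}(o)=u_j^h$ and $\mathrm{tail}(o)=u_j^{1-h}$. Create players $p_o,q_o$ and an arm $b_o$, which form the *connector*
$$\mathrm{head}(o)\to p_o\to b_o\to q_o\to\mathrm{tail}(o^+).$$
The connectors of a clause, together with the paths $\mathrm{tail}(o)\to v_j\to\mathrm{head}(o)$, form a simple cycle. We call it the *ring* of the clause.

Give every agent except $v_0,u_0^0,u_0^1$ a new private partner on the other side. Then add one more player $y$, so that the market is balanced. Divide the pairs into three tiers, with every agent preferring a higher tier.

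- *High:* the private pairs, and the pairs $(p_o,b_{o'})$ with $o,o'$ in different clauses. These follow one common linear order, with the private pairs first.
- *Middle:* the pairs $(v_j,u_j^h)$ and the edges of the connectors. Each of $p_o,b_o,q_o$ prefers its successor to its predecessor. Each $u_j^h$ prefers its $p$-neighbours to $v_j$, and $v_j$ to its $q$-neighbours.
- *Low:* all other pairs, following one common linear order.

We claim that a tie-breaking is in $\mathsf{AR}$ exactly when it satisfies all the clauses.

Suppose that a clause is false, and consider the agents on its ring. They span no high pair, and no middle pair other than the edges of the ring. Each agent's favourite among them is its successor. This submarket has no top pair.

Conversely, take a submarket with no top pair. It contains no high pair, since the best one would be a top pair. It contains a middle pair, since otherwise the best low pair would be a top pair. Start at an endpoint of a middle pair and follow favourites. This leads to a cycle of middle pairs, of length at least four, on which each agent prefers its successor.

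The pairs $(v_j,u_j^h)$ form a forest, and the agents $p_o,b_o,q_o$ have two middle neighbours each. So the cycle contains a connector, and it traverses each of its connectors fully and in the forward direction. These connectors all belong to one clause, because there is no high pair. The cycle is therefore the ring of that clause. Each $v_j$ on it prefers the head to the tail, so the clause is false. This proves the claim.

For every tie-breaking, a stable matching contains all the private pairs. Both remaining arms $u_0^0,u_0^1$ prefer $v_0$ to $y$. So the stable matching is unique, and it assigns $u_0^{x_0}$ to $v_0$. Take $0$ as the base and let $m_0$ be its stable matching. Then $m_0$ is unstable exactly when $x_0=1$, and (G1)–(G3) hold with $r=1$. This completes the proof of Lemma 8. ∎

## E Proof of Theorem 6

Take the market of Lemma 8. Give consecutive positions in each list means that differ by $4$, with tied arms sharing a position. Call this vector $\theta^\circ$. For $\varepsilon\in(0,1]$, obtain $\theta$ by moving the two means of each tie by $\pm\varepsilon/2$, following the base tie-breaking. Then $\theta\in\Pi$ by (G1). Put $T_0=8/\varepsilon^2$. We claim that
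$$T_0\le T^\star(\theta)\le rT_0+K^2,\qquad
\begin{cases}T_\Pi(\theta)\ge T_0&\text{if }\varphi\text{ is satisfiable},\\ T_\Pi(\theta)\le2K^2&\text{otherwise.}\end{cases}\tag{7}$$

*Lower bounds.* Every tie-breaking is realized by instances arbitrarily close to $\theta^\circ$, and $d_w(\theta,\theta^\circ)^2\le\varepsilon^2/8$ for all $w\in\Delta$. With (G2), this gives both lower bounds in (7).

*Upper bound on $T_\Pi$.* All gaps outside the ties are at least $3$. So every instance within sup-norm distance $1$ of $\theta$ has a tie-breaking as its profile. If $\varphi$ is unsatisfiable, (G2) gives $\rho_\Pi\ge1$, and (1) gives $T_\Pi\le2K^2$.

*Upper bound on $T^\star$.* Give weight $1$ to every pair. Add $4/\varepsilon^2$ to both pairs of each tie counted in (G3). The total weight is at most $rT_0+K^2$.

To make $m_0$ unstable, an instance must reverse a comparison between some agent's partner and another option. Reversing a gap $g$ between entries of weights $t,t'$ costs at least
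$$\frac{g^2}{2}\cdot\frac{tt'}{t+t'} .$$
This is at least $1$ when $g\ge3$ and $t,t'\ge1$. It is also at least $1$ when $g=\varepsilon$ and $t,t'\ge4/\varepsilon^2$. Normalizing the weights completes the proof of (7).

**Part 1.** Take $\varepsilon=2^{-K}$. Then $2K^2\le2^{-K}T^\star$. By (7), satisfiable formulas give the first case and unsatisfiable formulas give the second.

**Part 2.** Suppose that some efficient algorithm, $\delta$-correct on $\Pi$, has no such instances once $K$ is large. We use it to decide satisfiability. Take $\varepsilon=K^{-s}$, so that $T^\star\ge K^s$ and $K^2=o(T_0)$. Put $H=\lceil16\kappa_\delta T_0/\xi\rceil$, which is polynomial in $K$.

If $\varphi$ is unsatisfiable and $K$ is large, then (7) and our supposition give
$$\mathbb E_\theta[\tau\wedge H]<(1-\xi)\,\kappa_\delta\,(T_0+K^2)\le(1-\xi/2)\,\kappa_\delta T_0 .\tag{8}$$

If $\varphi$ is satisfiable, we claim that
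$$\mathbb E_\theta[\tau\wedge H]\ge(1-\xi/4)\,\kappa_\delta T_0 .\tag{9}$$
We may assume that the left side is at most $\kappa_\delta T_0$. Markov's inequality then gives $\mathbb P_\theta(\tau>H)\le\xi/16$. So $m_0$ is announced by time $H$ with probability at least $1-\delta-\xi/16$ under $\theta$. Under any $\lambda\in\mathrm{Alt}_\Pi(m_0)$, this probability is at most $\delta$.

Apply (3) at time $\tau\wedge H$, and let $\lambda\to\theta^\circ$ within $\mathrm{Alt}_\Pi(m_0)$, as (G2) allows. This gives
$$\frac{\mathbb E_\theta[\tau\wedge H]}{T_0}\ \ge\ \mathrm{kl}\Big(1-\delta-\frac{\xi}{16},\ \delta\Big)\ \ge\ \kappa_\delta-\frac\xi8\log\frac{1-\delta}{\delta}\ \ge\ \Big(1-\frac\xi4\Big)\kappa_\delta .$$
The second inequality is the tangent bound for the convex function $\mathrm{kl}(\cdot,\delta)$ at $1-\delta$. The third uses $\delta\le1/4$. This proves (9).

The instance $\theta$ is computed from $\varphi$ in polynomial time. We can simulate the algorithm on $\theta$ for $H$ rounds in polynomial time, generating the reward digits that it reads with exponentially small error in total variation. The variable $\tau\wedge H$ lies in $[0,H]$, and the bounds in (8) and (9) differ by $\Omega(\xi^2H)$. By Hoeffding's inequality, the average over $O(\xi^{-4})$ simulations distinguishes the two cases with probability at least $2/3$. Thus 3-SAT is in BPP, contrary to the assumption. ∎
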